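# EXISTENCE OF ROBUST ESTIMATORS ON STATIONARY OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

A necessary and sufficient condition is found for a parameter of a stationary ergodic process to have a sequence of estimators that is consistent in probability and robust in the $\bar\rho$ sense of Papantoni-Kazakos and Gray. It applies to any class of ergodic processes with Polish alphabet and finite first moments, and to parameters in a separable Banach space. For a parameter of all ergodic processes with a compact alphabet, it reduces to consistent estimability together with a property called recurrent continuity. For such estimable parameters $\bar\rho$-continuity is not enough, even with three letters, but uniform $\bar\rho$-continuity is. In the latter case the estimators of a real parameter can be given the parameter's own modulus of continuity at every sample size.

*AMS subject classifications.* Primary 62G35; secondary 60G10, 62M09.

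*Key words and phrases.* Qualitative robustness, Hampel's theorem, ergodic decomposition, Ornstein distance, resistance, Baire category.

## 1. Introduction

For independent, identically distributed (i.i.d.) observations, the work of Hampel (1971) settles which quantities can be estimated robustly. A parameter of the marginal distribution has a consistent and robust sequence of estimators if and only if it is weak\* continuous (see also Cuevas (1988) and Mizera (2010)). Papantoni-Kazakos and Gray (1979) carried the definition of robustness over to stationary ergodic processes by means of the $\bar\rho$ distance, and there Hampel's condition split in two. Continuity under convergence of the finite dimensional distributions, which they called strong continuity, is sufficient. Continuity in $\bar\rho$ is necessary. The gap is wide, because $\bar\rho$ is not separable and sample distributions need not converge in it. Entropy rate and the least error of prediction both fall in this gap.

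Later work has mostly asked when a given sequence is robust. Boente, Fraiman and Yohai (1987) compared several definitions and introduced resistance, which concerns changes in the sample itself. Zähle (2015, 2016) gave criteria of Hampel's type based on uniform consistency. Existence of estimators has been studied mainly without robustness, by Le Cam and Schwartz (1960), Dembo and Peres (1994) and Boeken et al. (2026) for i.i.d. data, and by Ornstein and Weiss (2007), Gutman and Hochman (2008) and Ryabko (2019) for ergodic data.

In this paper we close the gap. The alphabet is Polish, processes have finite first moments, and consistency means convergence in probability. Theorem 5.1 characterizes the robustly estimable parameters on an arbitrary class of ergodic processes. It also shows that whatever can be estimated robustly against stationary perturbations can be estimated resistantly, against an opponent who sees the whole sample. Theorem 5.2 gives an intrinsic form of the condition for parameters of all ergodic processes.

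For compact alphabets the answer is easily described. Suppose the parameter has some consistent sequence of estimators. Given stationary processes with $\bar\rho(\mu_j,\nu_j)\to0$, ask whether the distributions of the parameter over the ergodic components of $\mu_j$ and of $\nu_j$ come together along a subsequence. For constant sequences $\{\mu_j\}$ this is continuity, and for arbitrary sequences it is uniform continuity. Robust estimation is possible exactly when it holds for *recurrent* sequences, those of which every term is a weak\* cluster point. Theorem 6.1 shows that this lies strictly between the other two conditions. In particular, the necessary condition of Papantoni-Kazakos and Gray is not sufficient even when consistent estimators exist.

As a side result, when the metric is bounded, every estimable and uniformly $\bar\rho$-continuous real parameter of all ergodic processes has consistent estimators that obey its own modulus of continuity on all pairs of samples (Theorem 5.3).

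Several of the tools are borrowed. The periodic sample process is that of Papantoni-Kazakos and Gray. The construction of uniformly good rules by a minimax theorem, and the treatment of affine maps as generalized procedures, go back to Kraft (1955) and Le Cam (1964). Ryabko (2019) examines the ergodic decompositions of limit points in his criteria for testing. The condition of Theorem 5.2 is modeled on Baire's theorem on functions of the first class and on the fragmentability of Jayne and Rogers (1985). Theorem 5.3 uses subsampling, as in Politis and Romano (1994), and the extension formula of McShane (1934).

## 2. Preliminaries

Let $(\Omega,\rho)$ be a complete separable metric space and fix $a^*\in\Omega$. Let $\mathcal M_s$ be the class of stationary measures $\mu$ on $\Omega^{\mathbb Z}$ with $E_\mu\rho(X_0,a^*)<\infty$, and let $\mathcal M_e$ be the class of its ergodic members. The moment condition is vacuous if $\rho$ is bounded. Write $X^n=(X_0,\dots,X_{n-1})$ and let $\mu^n$ be its distribution. Put

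$$\rho_n(x,y)=n^{-1}\sum_{t<n}\rho(x_t,y_t),\qquad \bar\rho_n(\mu,\nu)=\min E\rho_n(X^n,Y^n),\qquad \bar\rho=\sup_n\bar\rho_n ,$$

where the minimum is over joint distributions with marginals $\mu^n$ and $\nu^n$.

We say $\mu_j\to\mu$ if $\bar\rho_k(\mu_j,\mu)\to0$ for every $k$. For bounded $\rho$ this is weak\* convergence. *Topological terms refer to this convergence unless $\bar\rho$ is named.* The following facts are standard.

(i) We have $\bar\rho_k\le\bar\rho_{mk}$. Also $\bar\rho(\mu,\nu)$ is the minimum of $E_p\rho(X_0,Y_0)$ over stationary pair processes $p$ with coordinates $\mu$ and $\nu$. If $\mu$ and $\nu$ are ergodic, an ergodic $p$ attains the minimum (Gray, Neuhoff and Shields (1975); Papantoni-Kazakos and Gray (1979)).

(ii) The space $\mathcal M_s$ is Polish, being closed in a countable product of Vasershtein spaces (Villani (2009), Chapter 6). For compact $A\subset\Omega$, the class $\mathcal M_s(A)$ of stationary processes with letters in $A$ is compact.

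(iii) There is a Borel map $x\mapsto\theta_x\in\mathcal M_e$, the ergodic component, such that $\nu=\int\theta_x\,d\nu(x)$ for all $\nu\in\mathcal M_s$, and $\theta_x=\mu$ $\mu$-a.e. for all $\mu\in\mathcal M_e$ (Gray (2009)).

Applying the ergodic theorem to the ergodic components of a stationary pair process $p$ gives

$$\bar\rho(\theta_X,\theta_Y)\le\lim_n\rho_n(X^n,Y^n)\quad p\text{-a.e.},\qquad E_p\,\bar\rho(\theta_X,\theta_Y)\le E_p\,\rho(X_0,Y_0).\tag{2.1}$$

Throughout, $A_N$ consists of the first $N$ points of a fixed dense sequence in $\Omega$. The quantizer $q_N$ maps a letter to the first nearest point of $A_N$ and acts on strings letter by letter. By dominated convergence, $E_\mu\rho(X_0,q_NX_0)\to0$ for every $\mu\in\mathcal M_s$.

For a class $G\subset\mathcal M_s$ and $\delta>0$ define

$$G^\delta=\{\nu\in\mathcal M_s:\ \inf_{\mu\in G}\bar\rho_k(\mu,\nu)\le\delta\ \text{ for every }k\}.\tag{2.2}$$

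The nearby member of $G$ may depend on $k$. The class $G^\delta$ is closed, is unchanged when $G$ is replaced by its closure, and is convex if $G$ is.

If $G$ is compact, each $\nu\in G^\delta$ satisfies $\bar\rho(\mu,\nu)\le\delta$ for a single $\mu\in G$. Indeed, the sets $\{\mu\in G:\bar\rho_{k!}(\mu,\nu)\le\delta\}$ are then nonempty, compact and decreasing. For general $G$ the following lemma is a substitute.

**LEMMA 2.1.** *Given $\mu,\nu\in\mathcal M_s$ and $k\ge1$, there is a $\nu'\in\mathcal M_s$ such that $\bar\rho(\mu,\nu')\le\bar\rho_k(\mu,\nu)$ and $|\nu'^n(B)-\nu^n(B)|\le n/k$ for all $n$ and all Borel $B\subset\Omega^n$.*

PROOF. Regard a joint distribution attaining $\bar\rho_k(\mu,\nu)$ as a channel from $\Omega^k$ to $\Omega^k$. Cut a sample path of $\mu$ into blocks of length $k$, with an independent uniform offset, and pass the blocks independently through the channel. Input and output form a stationary pair process with $E\rho(X_0,Y_0)=\bar\rho_k(\mu,\nu)$. Let $\nu'$ be the output process. Given the offset, each output block has distribution $\nu^k$. With probability at least $1-n/k$ the times $0,\dots,n-1$ fall in one block. ∎

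## 3. Sample distributions

For $z\in\Omega^n$ let $\mu_z$ be the stationary process obtained by repeating $z$ periodically and choosing the origin uniformly. If $f$ is a function of $k$ consecutive letters, then $\int f\,d\mu_z$ is its average over the $n$ cyclic windows of $z$.

If $Z$ is any random string, the mixture $E\mu_Z$ is stationary, however $Z$ was produced. This turns an arbitrary corruption of a sample into a stationary perturbation of the process.

**LEMMA 3.1.** *Let $A\subset\Omega$ be finite, $G\subset\mathcal M_s$, $\delta>0$ and $f:A^k\to\mathbb R$. Suppose $E_\nu f<c$ for every $\nu\in G^\delta\cap\mathcal M_s(A)$. Then there is an $n_0$ with the following property. If $n\ge n_0$, if $X^n$ has distribution $\mu^n$ with $\mu\in G$, and if $Z$ is a random element of $A^n$ with $E\rho_n(X^n,Z)\le\delta$, then*

$$E\int f\,d\mu_Z<c .$$

PROOF. Otherwise there are counterexamples $\mu_n,Z_n$ for infinitely many $n$. Along a subsequence, $\nu_n=E\mu_{Z_n}$ converges to some $\nu\in\mathcal M_s(A)$, and $E_\nu f\ge c$.

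Fix $l$. Choose uniformly one of the $n-l+1$ windows of length $l$ that do not wrap around. In this window $X^n$ shows a string with distribution $\mu_n^l$, and $Z_n$ shows a string whose distribution is within $l/n$ of $\nu_n^l$ in variation. The expected $\rho_l$ distance between the two strings is at most $n\delta/(n-l+1)$. Hence

$$\bar\rho_l(\mu_n,\nu)\le\frac{n\delta}{n-l+1}+\frac ln\operatorname{diam}A+\bar\rho_l(\nu_n,\nu),$$

and the right side tends to $\delta$. As $l$ was arbitrary, $\nu\in G^\delta$. This contradicts the hypothesis. ∎

## 4. Sequences of estimators

Let $\Lambda$ be a separable Banach space with the metric $d(\lambda,\lambda')=\min(1,\|\lambda-\lambda'\|)$. Balls for $d$ are convex. For probability measures $P,Q$ on $\Lambda$, let $\Delta(P,Q)$ be the least value of $Ed$ over joint distributions with these marginals. The metric $\Delta$ is separable, convex, and bounded by the variation distance. It is uniformly equivalent to the Prohorov metric, so either may be used to define robustness. Writing $[\lambda]$ for a point mass, we have $\Delta(P,[\lambda])=\int d(\cdot,\lambda)\,dP$.

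A *model* is a nonempty class $\mathcal M\subset\mathcal M_e$, and a *parameter* is a map $S:\mathcal M\to\Lambda$. A sequence of Borel maps $S_n:\Omega^n\to\Lambda$ is *consistent* if $E_\mu d(S_n(X^n),S(\mu))\to0$ for every $\mu\in\mathcal M$. We call $S$ *estimable* if such a sequence exists.

**DEFINITION.** (i) The sequence $\{S_n\}$ is *robust* at $\mu$ if for each $\varepsilon>0$ there is a $\delta>0$ such that, for all $\nu\in\mathcal M_s$ and all $n$,

$$\bar\rho(\mu,\nu)<\delta\ \Rightarrow\ \Delta(\mu^nS_n^{-1},\nu^nS_n^{-1})<\varepsilon .$$

It is *asymptotically robust* at $\mu$ if this is required only for $n\ge n_0(\mu,\varepsilon)$.

(ii) A sequence of continuous maps $S_n$ is *resistant* at $\mu$ if $\sup_nE_\mu O_n(X^n,\delta)\to0$ as $\delta\to0$, where

$$O_n(x,\delta)=\sup\{d(S_n(x),S_n(y)):\rho_n(x,y)<\delta\}.$$

(iii) The parameter $S$ is *robustly estimable* if some consistent sequence is robust at every $\mu\in\mathcal M$.

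Part (i) is the definition of Papantoni-Kazakos and Gray. At an ergodic $\mu$ it makes no difference if only ergodic $\nu$ are admitted, by (2.1) and Markov's inequality. Part (ii) is a form of the weak resistance of Boente, Fraiman and Yohai. The function $O_n(\cdot,\delta)$ is lower semicontinuous and hence measurable.

**LEMMA 4.1.** *A sequence resistant at $\mu$ is robust at $\mu$. A sequence resistant at every ergodic process is resistant at every stationary process.*

PROOF. An optimal joint distribution and Markov's inequality give

$$\Delta(\mu^nS_n^{-1},\nu^nS_n^{-1})\le E_\mu O_n(X^n,\delta)+\bar\rho(\mu,\nu)/\delta ,$$

which proves the first assertion. The second follows by dominated convergence from $\sup_nE_\nu O_n\le\int\sup_nE_{\theta_x}O_n\,d\nu(x)$. ∎

The conditions for robust estimability involve nonergodic processes, under which the parameter is random.

**DEFINITION.** (i) An *affine extension* of $S$ is a map $\hat S$ from $\mathcal M_s$ to the probability measures on $\Lambda$ that preserves finite mixtures and satisfies $\hat S(\mu)=[S(\mu)]$ for $\mu\in\mathcal M$. No measurability is required.

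(ii) If $\mathcal M=\mathcal M_e$ and $S$ is Borel, the *canonical extension* $\tilde S(\nu)$ is the distribution of $S(\theta_X)$ under $\nu$. It is an affine extension.

(iii) A class $G\subset\mathcal M_s$ is *$\varepsilon$-small* for $\hat S$ if $\hat S(G^\delta)$ has $\Delta$-diameter at most $\varepsilon$ for some $\delta>0$.

(iv) The extension $\hat S$ is *piecewise continuous* on $\mathcal M$ if, for every $\varepsilon>0$, countably many convex $\varepsilon$-small classes cover $\mathcal M$.

Subsets and closures of $\varepsilon$-small classes are $\varepsilon$-small. Continuity of $\hat S$ in $\bar\rho$ says that single processes are small for every $\varepsilon$. Continuity in the topology of Section 2 says that whole neighborhoods are. Piecewise continuity is intermediate: the pieces need not be open, but countably many must suffice.

Suppose $\{S_n\}$ is consistent on $\mathcal M_e$. Then $S$ is Borel, since $d(S(\mu),\lambda)=\lim E_\mu d(S_n,\lambda)$. The ergodic decomposition and dominated convergence give, for every $\nu\in\mathcal M_s$,

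$$E_\nu d(S_n(X^n),S(\theta_X))\to0,\qquad\text{and hence}\qquad \nu^nS_n^{-1}\to\tilde S(\nu).\tag{4.1}$$

**DEFINITION.** A sequence $\{\mu_j\}$ in $\mathcal M_s$ is *recurrent* if every neighborhood of every term contains $\mu_j$ for infinitely many $j$. A Borel parameter on $\mathcal M_e$ is *recurrently continuous* if

$$\liminf_j\Delta(\tilde S(\mu_j),\tilde S(\nu_j))=0$$

whenever $\{\mu_j\}$ is recurrent, $\nu_j\in\mathcal M_s$ and $\bar\rho(\mu_j,\nu_j)\to0$.

Constant sequences are recurrent, so recurrent continuity implies $\bar\rho$-continuity of $S$. By (2.1), it is implied by uniform $\bar\rho$-continuity of $S$.

The next lemma produces small classes from a robust sequence. It assumes no continuity of the $S_n$.

**LEMMA 4.2.** *Given $\{S_n\}$, a probability measure $P$ on $\Lambda$, $\varepsilon>0$ and an integer $m\ge1$, let $G=G(P,\varepsilon,m)$ be the class of all $\mu\in\mathcal M_s$ such that*

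$$\Delta(\nu^nS_n^{-1},P)\le\varepsilon+m\bar\rho(\mu,\nu)\qquad\text{for all } n\ge m,\ \nu\in\mathcal M_s .\tag{4.2}$$

(a) *The class $G$ is convex.*

(b) *If $\nu\in G^{\varepsilon/m}$ and $n\ge m$, then $\Delta(\nu^nS_n^{-1},P)\le2\varepsilon$.*

(c) *If $\{S_n\}$ is asymptotically robust at $\mu$, and $\mu^nS_n^{-1}$ converges to a limit at distance less than $\varepsilon$ from $P$, then $\mu\in G(P,\varepsilon,m)$ for all large $m$.*

PROOF. (a) Let $\mu=t_1\mu_1+t_2\mu_2$ be a proper mixture of members of $G$, and let $p$ attain $\bar\rho(\mu,\nu)$. The densities $d\mu_a/d\mu$ are bounded and shift invariant. Thus $p_a=(d\mu_a/d\mu)(x)\,p$ is a stationary pair process with coordinates $\mu_a$ and some $\nu_a\in\mathcal M_s$. Since $p=t_1p_1+t_2p_2$, we have $\nu=t_1\nu_1+t_2\nu_2$ and $\sum t_a\bar\rho(\mu_a,\nu_a)\le\bar\rho(\mu,\nu)$. Now average (4.2) over the two pairs and use the convexity of $\Delta$.

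(b) For any $k$ choose $\mu\in G$ with $\bar\rho_k(\mu,\nu)\le\varepsilon/m+1/k$. Applying (4.2) to the process $\nu'$ of Lemma 2.1 gives $\Delta(\nu^nS_n^{-1},P)\le 2\varepsilon+(m+n)/k$. Let $k\to\infty$.

(c) For large $m$, the left side of (4.2) is at most $\varepsilon$ when $n\ge m$ and $\bar\rho(\mu,\nu)<1/m$. For the remaining $\nu$, use $\Delta\le1$. ∎

## 5. Robust sequences

We begin with the construction on which the sufficiency statements rest. No estimator is assumed to be given.

**LEMMA 5.1.** *Let $\hat S$ be an affine extension of $S:\mathcal M\to\Lambda$. Suppose that for every $\varepsilon>0$ countably many $\varepsilon$-small classes cover $\mathcal M$. Suppose also that these classes are convex, or else that $\hat S$ is the canonical extension. Then there is a consistent sequence of continuous estimators that is resistant at every $\mu\in\mathcal M$.*

PROOF. Arrange the covering classes for $\varepsilon=1,\frac12,\frac13,\dots$ in one list $G_1,G_2,\dots$, omitting those that miss $\mathcal M$. Let $\varepsilon_i,\delta_i$ be the constants belonging to $G_i$, and let $\lambda_i$ be a value taken by $S$ on $G_i\cap\mathcal M$. Then

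$$\Delta(\hat S(\nu),[\lambda_i])\le\varepsilon_i\qquad\text{for }\nu\in G_i^{\delta_i}.\tag{5.1}$$

Each $\mu\in\mathcal M$ lies in classes $G_i$ with arbitrarily small $\varepsilon_i$.

Fix $N$ and write $A=A_N$, $q=q_N$. For $i\le N$ let $C_i$ be the closed convex hull of the compact class $K_i=G_i^{\delta_i}\cap\mathcal M_s(A)$. The bound (5.1) holds on $C_i$. In the convex case this is because $C_i=K_i$. In the canonical case, each member of $C_i$ is the barycenter of a probability measure on $K_i$, and the left side of (5.1) is the $\nu$-integral of the bounded Borel function $d(S(\theta_x),\lambda_i)$.

*Step 1: one rule for the first $N$ classes.* A *rule* is a map $u=(u_1,\dots,u_N)$ from $A^k$, for some $k$, to the probability vectors of length $N$. A rule of order $k$ is also one of order $k+1$, so the rules form a convex set. Given a rule, put

$$f_i=\sum_{l\le N}u_l\,d(\lambda_l,\lambda_i).$$

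We claim that some rule satisfies

$$E_\nu f_i<3\varepsilon_i\qquad\text{for all }i\le N,\ \nu\in C_i .\tag{5.2}$$

Let $I$ be the set of $i\le N$ with $C_i$ nonempty. We may assume $I$ is nonempty. The vectors of measures $(t_i\nu_i)_{i\in I}$, with $t$ a probability vector and $\nu_i\in C_i$, form a compact convex set. The payoff

$$\sum_{i\in I}t_i\,\varepsilon_i^{-1}E_{\nu_i}f_i$$

is affine and continuous on this set, and it is affine in $u$. By the minimax theorem (Fan (1953)), the infimum over rules and the maximum over vectors may be interchanged. It therefore suffices to show that, for fixed $t_i$ and $\nu_i$, the infimum over rules is at most 2.

Partition $\Lambda$ into Borel sets $B_1,\dots,B_N$ according to the first nearest point among $\lambda_1,\dots,\lambda_N$. Then

$$d(\lambda_l,\lambda_i)\le2d(\lambda,\lambda_i)\qquad\text{for }\lambda\in B_l .\tag{5.3}$$

Let $\bar\nu$ be the average of the $\nu_i$ and let $\mathcal I$ be the invariant $\sigma$-field. If $g$ is an $\mathcal I$-measurable probability density with respect to $\bar\nu$, then $g\bar\nu\in\mathcal M_s(A)$. The map $g\mapsto\hat S(g\bar\nu)(B_l)$ is affine with values in $[0,1]$, so it extends to a positive linear functional of norm at most 1 on $L^1(\mathcal I,\bar\nu)$. Hence there are functions $v_l\ge0$ with $\sum_l v_l=1$ and

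$$\hat S(g\bar\nu)(B_l)=\int v_l\,g\,d\bar\nu .$$

Take $g=d\nu_i/d\bar\nu$, which is invariant. By (5.3) and (5.1),

$$E_{\nu_i}\sum_lv_l\,d(\lambda_l,\lambda_i)=\sum_l\hat S(\nu_i)(B_l)\,d(\lambda_l,\lambda_i)\le2\varepsilon_i .$$

The conditional expectations $E_{\bar\nu}(v\mid X_{-k},\dots,X_k)$ converge to $v$ almost everywhere for $\bar\nu$, and so for each $\nu_i$. After a shift in time they are rules. Their payoffs tend to a limit at most 2, which proves (5.2).

*Step 2: from a rule to an estimator.* Fix a rule satisfying (5.2). For $z\in A^n$ put $\phi_i(z)=\int f_i\,d\mu_z$. Let $R(z)=\lambda_j$, where $j\le N$ is the first index minimizing $\phi_j(z)$. The triangle inequality gives $d(\lambda_j,\lambda_i)\le f_j+f_i$, and therefore

$$d(R(z),\lambda_i)\le2\phi_i(z),\qquad i\le N.\tag{5.4}$$

Choose $n_N$ so that, for every $i\le N$, the conclusion of Lemma 3.1 holds for $G_i,\delta_i,f_i$ and $c=3\varepsilon_i$ when $n\ge n_N$.

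Suppose now that

$$i\le N,\qquad n\ge n_N,\qquad \mu\in G_i,\qquad E_\mu\rho(X_0,qX_0)\le\delta_i/2 .\tag{5.5}$$

Let $Z$ be the first maximizer of $\phi_i$ over the finite set

$$\{z\in A^n:\ \rho_n(X^n,z)\le\rho_n(X^n,qX^n)+\delta_i/2\}.$$

Then $E\rho_n(X^n,Z)\le\delta_i$, and so $E\phi_i(Z)<3\varepsilon_i$. For any letters $a,b$ we have $\rho(a,qb)\le\rho(a,qa)+2\rho(a,b)$. Thus $qy$ lies in the displayed set whenever $\rho_n(X^n,y)\le\delta_i/4$. By (5.4),

$$\sup\{d(R(qy),\lambda_i):\rho_n(X^n,y)\le\delta_i/4\}\le2\phi_i(Z),\qquad E\,2\phi_i(Z)<6\varepsilon_i .\tag{5.6}$$

*Step 3: the sequence.* Take the $n_N$ strictly increasing. For $n_N\le n<n_{N+1}$ define $R_n(y)=R(q_Ny)$, using the construction at stage $N$. For $n<n_1$ let $R_n=\lambda_1$. Choose a locally finite continuous partition of unity $\{\chi_b\}$ on $\Omega^n$ such that $\chi_b$ vanishes outside the $\rho_n$-ball of radius $1/n$ about some point $y_b$. Set

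$$S_n(y)=\sum_b\chi_b(y)R_n(y_b).$$

This map is continuous.

Let $\mu\in\mathcal M\cap G_i$. For all large $n$, (5.5) holds and $1/n\le\delta_i/8$. Since balls for $d$ are convex, (5.6) then gives

$$E_\mu\sup\{d(S_n(y),\lambda_i):\rho_n(X^n,y)<\delta_i/8\}\le6\varepsilon_i .$$

Also $d(S(\mu),\lambda_i)\le\varepsilon_i$ by (5.1). Hence, for all large $n$,

$$E_\mu d(S_n(X^n),S(\mu))\le7\varepsilon_i,\qquad E_\mu O_n(X^n,\delta_i/8)\le12\varepsilon_i .$$

For each of the finitely many other $n$, continuity gives $E_\mu O_n(X^n,\delta)\to0$ as $\delta\to0$. As $\varepsilon_i$ can be taken arbitrarily small, the sequence is consistent and resistant at $\mu$. ∎

The next two theorems are the main results.

**THEOREM 5.1.** *For any model $\mathcal M\subset\mathcal M_e$ and any parameter $S:\mathcal M\to\Lambda$, the following are equivalent.*

(a) *Some consistent sequence is asymptotically robust at every $\mu\in\mathcal M$.*

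(b) *The parameter $S$ is robustly estimable.*

(c) *Some consistent sequence of continuous estimators is resistant at every $\mu\in\mathcal M$.*

(d) *The parameter $S$ has an affine extension that is piecewise continuous on $\mathcal M$.*

COMMENTS. Neither the model nor the parameter is assumed measurable. A Polish parameter space can be embedded isometrically in a separable Banach space. The linear structure is needed only for continuity and small samples: by (5.6), the maps $R_n$ are already consistent and asymptotically robust, and they take values in $S(\mathcal M)$.

PROOF. Lemma 5.1 shows that (d) implies (c), Lemma 4.1 shows that (c) implies (b), and (b) contains (a).

Assume (a). Outside the model the distributions of $S_n$ need not converge, so we compactify. Let $\{\lambda_l\}$ be dense in $\Lambda$ and put

$$e(\lambda)=(d(\lambda,\lambda_l))_{l\ge1}\in[0,1]^{\mathbb N}.\tag{5.7}$$

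Let $K$ be the closure of $e(\Lambda)$. Every $\xi\in K$ satisfies $d(\lambda_j,\lambda_l)\le\xi_j+\xi_l$.

Define a Borel map $\kappa:K\to\Lambda$ as follows. If $\inf_l\xi_l>0$, let $\kappa(\xi)=\lambda_j$ for the first $j$ with $\xi_j<2\inf_l\xi_l$. Otherwise let $j_m$ be the first $j$ with $\xi_j<1/m$, and let $\kappa(\xi)$ be the limit of the Cauchy sequence $\lambda_{j_m}$. In both cases

$$d(\kappa(\xi),\lambda_l)\le3\xi_l\qquad\text{for all }l.$$

In particular $\kappa(e(\lambda))=\lambda$.

Fix a free ultrafilter on the positive integers. For $\nu\in\mathcal M_s$, let $Q(\nu)$ be the limit along it of the distributions of $e(S_n)$ under $\nu$. The limit exists because $K$ is compact. Put $\hat S(\nu)=Q(\nu)\kappa^{-1}$. This map is affine, and by consistency it extends $S$. Moreover

$$\Delta(\hat S(\nu),[\lambda_l])\le3\int\xi_l\,dQ(\nu)\le3\limsup_n\Delta(\nu^nS_n^{-1},[\lambda_l]).$$

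By Lemma 4.2, the classes $G([\lambda_l],\varepsilon,m)$, $l,m\ge1$, are convex, are $12\varepsilon$-small, and cover $\mathcal M$. This proves (d). ∎

For a parameter of all ergodic processes there is no need to search for an extension.

**THEOREM 5.2.** *For a parameter $S:\mathcal M_e\to\Lambda$ the following are equivalent.*

(a) *The parameter $S$ is robustly estimable.*

(b) *The parameter $S$ is Borel and, for every $\varepsilon>0$, every nonempty closed class $F\subset\mathcal M_s$ has a nonempty relatively open subset that is $\varepsilon$-small for $\tilde S$.*

*These conditions imply the next one, and are equivalent to it when $\Omega$ is compact.*

(c) *The parameter $S$ is estimable and recurrently continuous.*

PROOF. *(a) implies (b).* By Theorem 5.1 and Lemma 4.1, there is a consistent sequence that is robust at every stationary process. Let $P$ run through a countable dense set of probability measures on $\Lambda$, and $m$ through the positive integers. By (4.1) and Lemma 4.2, the classes $G(P,\varepsilon/4,m)$ cover $\mathcal M_s$ and are $\varepsilon$-small for $\tilde S$. So are their closures. By Baire's category theorem, one of the closures contains a nonempty relatively open subset of $F$.

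*(b) implies (a).* Fix $\varepsilon$. Let $U$ be the union of all open classes that can be covered by countably many $\varepsilon$-small classes. Since $\mathcal M_s$ has a countable base, $U$ can itself be so covered. If $F=\mathcal M_s\setminus U$ were nonempty, (b) would give an open $V$ with $V\cap F$ nonempty and $\varepsilon$-small. Then $V\subset U\cup(V\cap F)$ could be so covered, and hence $V\subset U$, a contradiction. Thus $U=\mathcal M_s$, and Lemmas 5.1 and 4.1 give (a).

*(a) and (b) imply (c).* Let $\{\mu_j\}$ be recurrent with $\bar\rho(\mu_j,\nu_j)\to0$. Apply (b) to the closure of $\{\mu_j\}$ to obtain a relatively open $\varepsilon$-small class $G$, with its constant $\delta$. This class contains $\mu_j$ for some $j$, and therefore for infinitely many. For large such $j$, both $\mu_j$ and $\nu_j$ lie in $G^\delta$. Hence $\Delta(\tilde S(\mu_j),\tilde S(\nu_j))\le\varepsilon$ infinitely often.

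*(c) implies (b) for compact $\Omega$.* Fix $F$ and $\varepsilon$. We first claim that there are a nonempty relatively open $V\subset F$ and a $\delta>0$ such that

$$\mu\in V,\quad\bar\rho(\mu,\nu)\le\delta\quad\Rightarrow\quad\Delta(\tilde S(\mu),\tilde S(\nu))\le\varepsilon .\tag{5.8}$$

If not, list the nonempty sets of a countable base of $F$ as $V_1,V_2,\dots$, each occurring infinitely often. Choose $\mu_j\in V_j$ and $\nu_j$ violating (5.8) with $\delta=1/j$. Then $\{\mu_j\}$ is recurrent, which contradicts (c).

Next take a finite $A\subset\Omega$ and a continuous partition of unity $\{\chi_a:a\in A\}$ on $\Omega$, with $\chi_a$ vanishing outside the $\delta$-ball about $a$. Let $\mu'$ be the process obtained from $\mu$ by replacing each letter $x$, independently, by $a$ with probability $\chi_a(x)$. Then $\bar\rho(\mu,\mu')\le\delta$, and $\mu\mapsto\mu'$ is continuous.

Let $\{S_n\}$ be consistent. Because $A$ is finite, the maps $\mu\mapsto\mu'^nS_n^{-1}$ are continuous. By (4.1) they converge pointwise to $\mu\mapsto\tilde S(\mu')$. A pointwise limit of continuous maps from a Polish space to a separable metric space is continuous on a dense $G_\delta$ (Baire's theorem; see Kuratowski (1966)). Applying this on $F$, we find a nonempty relatively open $G$, with closure $\bar G\subset V$, such that $\{\tilde S(\mu'):\mu\in\bar G\}$ has diameter at most $\varepsilon$.

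Since $\bar G$ is compact, each $\nu\in G^\delta$ satisfies $\bar\rho(\mu,\nu)\le\delta$ for some $\mu\in\bar G$. Two applications of (5.8) give $\Delta(\tilde S(\nu),\tilde S(\mu'))\le2\varepsilon$. Thus $G$ is $5\varepsilon$-small. ∎

Under uniform continuity there is an exact quantitative statement. A *modulus* is a continuous, nondecreasing, subadditive function $\omega$ on $[0,\infty)$ with $\omega(0)=0$.

**THEOREM 5.3.** *Let $S:\mathcal M_e\to\mathbb R$ and let $\omega$ be a modulus. Assume that $\rho$ is bounded or that $\omega$ is concave. There is a consistent sequence with*

$$|S_n(x)-S_n(y)|\le\omega(\rho_n(x,y))\qquad\text{for all }n\text{ and all }x,y\in\Omega^n\tag{5.9}$$

*if and only if $S$ is estimable and*

$$|S(\mu)-S(\nu)|\le\omega(\bar\rho(\mu,\nu))\qquad\text{for all }\mu,\nu\in\mathcal M_e .\tag{5.10}$$

COMMENTS. If $S$ is uniformly $\bar\rho$-continuous, then $\omega_S(r)=\sup\{|S(\mu)-S(\nu)|:\bar\rho(\mu,\nu)\le r\}$ is a modulus. To see subadditivity, take an optimal ergodic pair process and choose at each time, independently, its second coordinate with probability $t$ and its first otherwise. The result is ergodic and lies within $t\bar\rho(\mu,\nu)$ of $\mu$ and $(1-t)\bar\rho(\mu,\nu)$ of $\nu$. For bounded $\rho$ the theorem thus applies with $\omega=\omega_S$, and no smaller modulus is possible.

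PROOF. For necessity, apply (5.9) to an optimal ergodic pair process and let $n\to\infty$.

For sufficiency, let $\{T_m\}$ be consistent. Let $s^*$ be the value of $S$ at the constant process $a^*$. Truncate $T_m(x)$ to the interval with center $s^*$ and radius $\omega(m^{-1}\sum_{t<m}\rho(x_t,a^*))$. By (5.10) and the ergodic theorem, the sequence remains consistent. It is now uniformly bounded on strings from any one finite alphabet.

Fix $N$ and put $A=A_N$. For a stationary pair process $p$ with letters in $A\times A$, let

$$g_m(p)=E_p\big[\,|T_m(X^m)-T_m(Y^m)|-\omega(\rho_m(X^m,Y^m))\big]_+ .$$

These functions are continuous and uniformly bounded on a compact space. By (4.1), (2.1) and (5.10) they tend to zero pointwise, and hence weakly in the Banach space of continuous functions. By Mazur's theorem there is a probability vector $(c_m)$, indexed by $N\le m\le M_N$ for some $M_N$, such that

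$$\sum_mc_m\,g_m(p)\le1/N\qquad\text{for every }p.\tag{5.11}$$

For $n\ge M_N$, let $W$ be a random cyclic window with uniform starting point and, independently, length $m$ with probability $c_m$. For $z\in A^n$ write $T(z_W)$ for the value of $T_m$ on this window of $z$. Put

$$U(z)=E_WT(z_W),\qquad s(z)=E_W|T(z_W)-U(z)| .$$

Let $x,y\in A^n$ and $r=\rho_n(x,y)$. The distance $D=\rho_m(x_W,y_W)$ has mean $r$. Apply (5.11) to the periodic pair process generated by $(x,y)$. With the triangle inequality this gives, for every window,

$$|U(x)-U(y)|\le\omega(D)+V,$$

where $V\ge0$ and $E_WV\le v:=s(x)+s(y)+1/N$.

If $\omega$ is concave, averaging gives $|U(x)-U(y)|\le\omega(r)+v$. In this case put $\beta(v)=v$. If instead $\rho\le B$, the event $\{D\le r+\sqrt v\}$ has probability at least $\sqrt v/(B+\sqrt v)$ by Markov's inequality. Averaging over this event gives the bound $\omega(r)+\beta(v)$ with $\beta(v)=\omega(\sqrt v)+B\sqrt v+v$. In either case $\beta$ is a modulus that does not depend on $N$, and

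$$|U(x)-U(y)|\le\omega(\rho_n(x,y))+\beta(s(x))+\beta(s(y))+\beta(1/N).\tag{5.12}$$

For $x\in\Omega^n$ define

$$S_n(x)=\min_{z\in A^n}\{U(z)+\beta(s(z))+\omega(\rho_n(x,z))\}.$$

Here we let $N=N(n)\to\infty$ so slowly that $M_N/n\to0$, and we put $S_n=0$ for the finitely many $n$ with $n<M_{N(n)}$. Subadditivity of $\omega$ gives (5.9). Taking $z=x$ for an upper bound and using (5.12) for a lower bound, we obtain

$$|S_n(x)-U(x)|\le\beta(s(x))+\beta(1/N)\qquad\text{for }x\in A_N^n .\tag{5.13}$$

Let $\mu$ be ergodic with letters in a fixed $A_j$. The window wraps around with probability at most $M_N/n$, so for a constant $C_j$,

$$E_\mu E_W|T(X_W)-S(\mu)|\le\sup_{m\ge N}E_\mu|T_m(X^m)-S(\mu)|+C_jM_N/n\to0 .$$

Thus $U(X^n)\to S(\mu)$ and $s(X^n)\to0$ in probability. By (5.13), $\{S_n\}$ is consistent at $\mu$.

For general $\mu\in\mathcal M_e$, let $\mu_j$ be the ergodic process $\{q_jX_t\}$ and let $\eta_j=E_\mu\rho(X_0,q_jX_0)$. By (5.9) and the ergodic theorem,

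$$\limsup_n|S_n(X^n)-S_n(q_jX^n)|\le\omega(\eta_j)\qquad\mu\text{-a.e.}$$

By (5.10), $|S(\mu)-S(\mu_j)|\le\omega(\eta_j)$. Since $\eta_j\to0$, consistency at every $\mu_j$ implies consistency at $\mu$. ∎

**COROLLARY 5.1.** *For any Polish alphabet, an estimable and uniformly $\bar\rho$-continuous parameter $S:\mathcal M_e\to\Lambda$ is robustly estimable.*

PROOF. Let $e$ be as in (5.7), and give $[0,1]^{\mathbb N}$ the metric $d'(\xi,\zeta)=\sum2^{-l}|\xi_l-\zeta_l|$. The coordinates of $e(S)$ are estimable and bounded, and they share a concave modulus $\omega$. Apply Theorem 5.3 to each and truncate to $[0,1]$. This gives consistent estimators $\xi_n$ of $e(S)$ with modulus $\omega$ for $d'$.

Let $S_n$ be the first of $\lambda_1,\dots,\lambda_n$ whose image under $e$ is nearest to $\xi_n$. For each ergodic $\mu$, the triangle inequality and Jensen's inequality give

$$E_\nu\,d'(e(S_n),e(S(\mu)))\le2\omega(\bar\rho(\mu,\nu))+o(1),$$

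uniformly in $\nu\in\mathcal M_s$. Since $e$ is a homeomorphism onto its image, $\{S_n\}$ is consistent and asymptotically robust at $\mu$. Apply Theorem 5.1. ∎

## 6. Discussion and applications

We first show that recurrent continuity cannot be replaced by either of the simpler notions. Let $\Omega=\{-1,0,1\}$ with the Hamming metric, and think of the letter 0 as an erasure. For $\nu\in\mathcal M_s$ let $\sigma_\nu$ be the spectral measure, defined by $E_\nu X_0X_t=\int e^{it\alpha}d\sigma_\nu(\alpha)$. Fix distinct frequencies $\alpha_1,\alpha_2,\dots$ in $(0,\pi)$, each an irrational multiple of $\pi$.

For ergodic $\mu$, the amplitude

$$a_j(\mu)=\lim_n\Big|n^{-1}\sum_{t<n}X_te^{-it\alpha_j}\Big|=\sigma_\mu(\{\alpha_j\})^{1/2}$$

is an almost sure limit. Existence follows from the ergodic theorem for the product of $\mu$ with a rotation, and the limit is constant because it is shift invariant. Let $\tau(\mu)=\mu(X_0=0)$. Define

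$$S(\mu)=\sum_{j\ge1}\big(1-|j-1/\tau(\mu)|\big)_+\,a_j(\mu),\tag{6.1}$$

with $S(\mu)=0$ when $\tau(\mu)=0$. Thus $S$ is the amplitude at $\alpha_j$ when the mean time between erasures is $j$, and it is interpolated linearly in between. Recall that a set is *scattered* if each of its nonempty subsets has an isolated point.

**THEOREM 6.1.** *For every such choice of frequencies, the parameter* (6.1) *is $\bar\rho$-continuous, is not uniformly $\bar\rho$-continuous, and has an almost surely consistent sequence of estimators. It is robustly estimable if and only if the set $\{\alpha_j\}$ is scattered.*

PROOF. Substitute the sample frequency of erasures and the sample amplitudes in (6.1). If $\tau(\mu)=0$, the result is almost surely 0. If $\tau(\mu)>0$, only finitely many terms eventually matter, and each converges. This proves almost sure consistency.

Put $D_J=\{\alpha_j:j\ge J\}$. We claim that there are constants $C_J$ such that, for ergodic $\mu$ and $\nu$,

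$$|S(\mu)-S(\nu)|\le C_J\,\bar\rho(\mu,\nu)+\sigma_\mu(D_J)^{1/2}.\tag{6.2}$$

An optimal ergodic pair process shows that $\tau$ and $a_j$ are $\bar\rho$-Lipschitz, with constants 1 and 2. If both values of $\tau$ are at most $1/J$, only terms with $j\ge J$ occur, and both values of $S$ lie in $[0,\ \sigma_\mu(D_J)^{1/2}+2\bar\rho(\mu,\nu)]$. On the class $\{\tau\ge1/(2J)\}$, the parameter is a finite sum of products of bounded Lipschitz functions. In the remaining case $\bar\rho(\mu,\nu)\ge1/(2J)$, while $0\le S\le1$. This proves (6.2). Since $\sigma_\mu(D_J)\to0$, the parameter is $\bar\rho$-continuous.

Integrate (6.2) over the components of an optimal pair process. By (2.1) and Jensen's inequality,

$$\Delta(\tilde S(\mu),\tilde S(\nu))\le C_J\,\bar\rho(\mu,\nu)+\sigma_\mu(D_J)^{1/2}\qquad\text{for all }\mu,\nu\in\mathcal M_s.\tag{6.3}$$

Suppose $\{\alpha_j\}$ is scattered. Each $D_J$ is then both an $F_\sigma$ and a $G_\delta$, so its indicator is a bounded pointwise limit of continuous functions (Kuratowski (1966)). As $\mu\mapsto\sigma_\mu$ is weak\* continuous, $\mu\mapsto\sigma_\mu(D_J)$ is a pointwise limit of continuous functions on $\mathcal M_s$.

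Let $\{\mu_i\}$ be recurrent with closure $F$, and let $\bar\rho(\mu_i,\nu_i)\to0$. By Baire's theorem, the restrictions to $F$ of these countably many functions have a common point of continuity $\mu^*$. By recurrence, a subsequence of $\{\mu_i\}$ converges to $\mu^*$. Hence (6.3) gives

$$\liminf_i\Delta(\tilde S(\mu_i),\tilde S(\nu_i))\le\sigma_{\mu^*}(D_J)^{1/2}$$

for every $J$, and the right side tends to zero. So $S$ is recurrently continuous, and by Theorem 5.2 it is robustly estimable.

For the remaining assertions, let $\mu_j$ be the square wave $X_t=\operatorname{sgn}\cos(\varphi+t\alpha_j)$ with uniform phase $\varphi$. Let $\nu_j$ be obtained from it by erasing letters independently with probability $1/j$. Both processes are ergodic, and

$$\bar\rho(\mu_j,\nu_j)\le1/j,\qquad S(\mu_j)=0,\qquad S(\nu_j)=a_j(\nu_j)=(1-1/j)\,2/\pi .$$

Thus $S$ is not uniformly $\bar\rho$-continuous.

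If $\{\alpha_j\}$ is not scattered, it has an infinite subset without isolated points. The distribution of a square wave depends continuously on its frequency, so the corresponding subsequence of $\{\mu_j\}$ is recurrent. Recurrent continuity fails along it, and by Theorem 5.2 the parameter is not robustly estimable. ∎

**Entropy and prediction.** Take $\Omega=\{0,1\}$ with the Hamming metric. Let $h(r)$ be the binary entropy function, in nats, evaluated at $\min(r,\frac12)$. The entropy rate is estimable (see Ornstein and Weiss (2007)) and has modulus $h$ by Fano's inequality, so Theorem 5.3 applies to it.

A less evident case is the least probability of error in prediction,

$$S(\mu)=E_\mu\min(P,1-P),\qquad P=\mu(X_0=1\mid X_-),$$

where $X_-$ is the infinite past. Like entropy, it vanishes on the dense class of periodic processes and so is not strongly continuous. It is estimable, because there are predictors whose frequency of errors converges almost surely to $S(\mu)$ for every ergodic $\mu$ (Algoet (1994); Györfi, Lugosi and Morvai (1999)).

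To find a modulus, take an optimal pair process with $r=\bar\rho(\mu,\nu)$. The entropy rate of $X$ is at most that of $(X,Y)$, so the chain rule gives

$$H(X_0\mid X_-)-H(X_0\mid X_-,Y_-)\le H(Y_0\mid X_0)\le h(r).$$

By Pinsker's inequality, conditioning also on $Y_-$ changes $P$ by at most $(h(r)/2)^{1/2}$ in mean. The same holds with $X$ and $Y$ exchanged. Given both pasts, the conditional probabilities of $X_0=1$ and $Y_0=1$ differ by at most $r$ in mean. Hence (5.10) holds with

$$\omega(r)=r+(2h(r))^{1/2}.$$

There is therefore an estimator of the least prediction error, consistent for all binary ergodic processes, that moves by at most $\omega(r)$ when a fraction $r$ of any sample is altered in any way.

**Form of the estimators.** Suppose $S$ is robustly estimable on $\mathcal M_e$, and let $\{T_m\}$ be any consistent sequence. In Step 1 of Lemma 5.1, with the canonical extension, one may restrict the rules to convex combinations of the rules $u_l=1\{T_m\in B_l\}$. Indeed, (4.1) and (5.3) show that their payoffs have limit superior at most 2. Thus any consistent sequence can be repaired whenever robust estimation is possible at all. One quantizes the data, computes the given estimators on all cyclic windows of finitely many lengths, takes the weighted median $R$ of Step 2, and smooths. The weights come from the minimax theorem, and we obtain neither an algorithm for them nor a rate of convergence.

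**Smaller models.** Theorems 5.2(c) and 5.3 use estimability on all of $\mathcal M_e$, and this cannot be replaced by estimability on an arbitrary model. Let $\Omega$ be the unit circle in the complex plane. Let $\mathcal M$ consist of the pure tones $X_t=e^{i(\varphi+t\alpha)}$, with uniform phase and $\alpha\in(0,\pi)$ an irrational multiple of $\pi$. Two letters determine $\alpha$. Distinct tones are at $\bar\rho$ distance at least 1, as a comparison of amplitudes shows. Hence the indicator of a countable dense set of these frequencies is estimable and $\bar\rho$-Lipschitz on $\mathcal M$.

It is nevertheless not robustly estimable. Otherwise Theorem 5.1 would cover the admissible frequencies by countably many relatively closed sets, on each of which the indicator is constant. By Baire's theorem one of these sets would have an interior point, which is impossible.
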